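# A Square-Root Barrier for Unified Koopman Error Bounds in Plants with Expanding Control Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin et al. bound the optimality deviation of Koopman-based controllers through one norm bound that combines approximation error with noise in the data. We ask how small this bound can be made by the choice of dictionary. We consider plants on a compact invariant set that, under some constant input, have an attracting and linearly controllable equilibrium. The control loops through this equilibrium must have an unbounded, irreducible set of Jacobians. The class contains a scalar bistable plant and, on sufficiently large sets, the forced damped Duffing oscillator and the fully actuated Lorenz system. For each such plant, every finite-dimensional space of observables containing the state fails to be Koopman invariant by a fixed amount in the uniform norm, whatever its dimension. Consequently, when the noise bound is required on the whole lifted space, the normalized combined error is at least of order $\sqrt\sigma$ at noise amplitude $\sigma$, for every dictionary and data set. At most $n(m+2)$ observables attain this order for $n$ states and $m$ inputs. Order $\sigma$ becomes attainable when the bound is required only at lifted plant states.

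**Key words:** Data-driven control theory, Koopman operator, nonlinear systems, robustness analysis, lower bounds.

## 1 Introduction

Koopman-based control replaces a control-affine plant by a bilinear model in finitely many observables, usually identified by extended dynamic mode decomposition (EDMD). Lin et al. [1] recently quantified the resulting loss of optimality. Their analysis merges two sources of error into one bound $\|r(z,u)\|\le c_1\|z\|+c_2\|u\|$.

- *Approximation error* arises because the span of the dictionary is not invariant.
- *Noise in the data* perturbs the identified matrices. By [1, Theorem 1], which builds on [2], its coefficient is governed by the inverse Gram matrix of the data.

The deviation bounds and the convergence theorem of [1] are informative when the merged coefficients are small. Bilinearization results [3], convergence of EDMD [4] and kernel error bounds [5] suggest enlarging the dictionary. However, a dictionary that reduces the first error may amplify the second, and the best possible balance is not determined in [1].

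The closest negative results concern exact models. Liu, Ozay and Sontag [6] show that multiple limit sets obstruct continuous one-to-one linear immersions, and draw consequences for learning in a fixed dimension. Katayama and Susuki [7] show that an exact bilinear embedding requires a finite-dimensional Lie algebra. Heeg and Worthmann [8] study the limitations of linear time-invariant liftings, and Haseli, Cortés and Burdick [9] measure how far a given dictionary is from invariance. The absence of an exact model does not prevent the invariance defect from tending to zero as the dimension grows. Proposition 1 below shows that it can.

This paper gives lower bounds that are uniform over all dictionaries of all sizes. The contributions follow two lines.

- *Invariance analysis.* For plants satisfying Assumption 2, the uniform-norm invariance defect is bounded below by a constant that is independent of the dictionary (**Theorem 1**). A small residual therefore forces a nearly singular dictionary (**Theorem 2**). We know of no earlier dimension-free gap of this kind for Koopman models with inputs.
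- *Noise analysis.* For the same plants, the normalized unified error of [1] is at least of order $\sqrt\sigma$, even with the best possible constant in [1, Theorem 1] (**Theorem 3**). With the standard energy bound on the noise, the controller deviation certified in [1] has the same floor (**Corollary 1**). The order $\sqrt\sigma$ of the unified error is attained, and a noise bound restricted to plant states improves it to $\sigma$ (**Theorem 4**).

The invariance defect is a variant of Halmos's measure of quasitriangularity [10]. The second-difference step in our proof adapts the no-small-subgroups argument associated with Gleason [11]. Proposition 1 adapts Berg's technique for shifts [12].

Section 2 fixes the setting. Section 3 proves the invariance gap, and Section 4 derives the noise barrier. Section 5 gives the matching construction. Section 6 verifies the assumptions for three standard plants, and Section 7 concludes.

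**Notations:** Vector norms are Euclidean, except for the sum of absolute values $\|\cdot\|_1$. The spectral and Frobenius matrix norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $W^\dagger$ is the pseudoinverse. For functions, $\|\cdot\|_\infty$ is the maximum norm on $\mathbb X$ and $\operatorname{dist}$ is the corresponding distance. A prime denotes a Jacobian, and $e_i$ is the $i$-th unit vector.

## 2 Preliminaries

Consider the plant

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$

with $f,g\in\mathcal C^1(\mathbb R^n)$ and $f(0)=0$. The state set $\mathbb X$ is compact, contains the origin, and is the closure of its interior. We use the dictionary conditions of [1].

**Assumption 1.** The dictionary $\Psi=(\psi_1,\dots,\psi_N)^\top$ is continuously differentiable and $L_p$-Lipschitz on $\mathbb X$. Moreover, $\Psi(0)=0$ and $x=C\Psi(x)$ for some matrix $C$.

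It follows that $\|\Psi'(x)\|_2\le L_p$, $C\Psi'(x)=I$ and $L_p\|C\|_2\ge1$. For arbitrary matrices $A,B_0,\dots,B_m$ and $z=\Psi(x)$, the approximation error is

$$r_a(x,u)=\Psi'(x)\big(f(x)+g(x)u\big)-Az-B_0u-\sum_{i=1}^m u_iB_iz .$$

Let $c_{a,1},c_{a,2}\ge0$ be any constants such that

$$\|r_a(x,u)\|\le c_{a,1}\|\Psi(x)\|+c_{a,2}\|u\|,\qquad x\in\mathbb X,\ u\in\mathbb R^m,\tag{2}$$

and put $\Gamma_a=L_pc_{a,1}+c_{a,2}$.

We now describe the plant class. Fix a compact set $\mathbb U\subset\mathbb R^m$. An input is *admissible* if it is piecewise continuous, has finite duration, and takes values in $\mathbb U$. Its flow map, from initial to final state, is denoted by $\Phi_u$. An admissible input with $\Phi_u(y)=y$ is a *control loop* at $y$.

**Assumption 2.** The set $\mathbb X$ is forward invariant under all admissible inputs. There are $y\in\operatorname{int}\mathbb X$ and $\bar u\in\operatorname{int}\mathbb U$ such that:

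(a) Under the constant input $\bar u$, the point $y$ is an equilibrium that attracts $\mathbb X$ uniformly.

(b) The linearization of (1) at $(y,\bar u)$ is controllable.

(c) The matrix semigroup $\mathcal M=\{\Phi_u'(y):u\text{ is a control loop at }y\}$ is unbounded and irreducible. Here irreducible means that its only common invariant subspaces are $\{0\}$ and $\mathbb R^n$.

**Remark 1 (Meaning of the assumption).** The semigroup is unbounded as soon as one admissible periodic motion through $y$ has a multiplier outside the closed unit disc. Irreducibility is automatic if $n=1$, or if $n=2$ and $y$ is a focus. The unforced plant may be globally asymptotically stable. Some condition beyond (a) and (b) is necessary, because stable controllable linear plants have exact models.

## 3 Approximation Error and Dictionary Conditioning

### 3.1 The Invariance Gap

**Definition 1.** The *invariance defect* of a finite-dimensional space $F\subset\mathcal C^0(\mathbb X)$ over the horizon $\tau$ is

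$$\operatorname{def}_\tau(F)=\sup\operatorname{dist}(\psi\circ\Phi_u,F).$$

The supremum is over $\psi\in F$ with $\|\psi\|_\infty\le1$ and admissible inputs $u$ of duration at most $\tau$.

The approximant may depend arbitrarily on $\psi$ and $u$, so no bilinear structure is imposed.

**Theorem 1.** *Under Assumption 2, there are $\tau_0,\varepsilon_0>0$, depending only on $(f,g,\mathbb X,\mathbb U)$, such that*

$$\operatorname{def}_{\tau_0}(F)>\varepsilon_0$$

*for every finite-dimensional space $F\subset\mathcal C^0(\mathbb X)$ that contains the coordinate functions.*

The proof uses a family of inputs that move $y$ to any nearby point. By Assumption 2(b), there are continuous inputs $v_1,\dots,v_n$ on $[0,1]$ whose linearized endpoint responses form a basis. Apply the inverse function theorem to the endpoint of $\bar u+\sum_i b_iv_i$, starting from $y$. This gives a radius $\rho>0$ and a $\mathcal C^1$ family of admissible inputs $u_a$ that steer $y$ to $a$ in unit time, for $\|a-y\|\le2\rho$.

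Let $J$ and $J_2$ be the closed balls about $y$ of radii $\rho$ and $2\rho$. Decrease $\rho$ so that $J_2\subset\operatorname{int}\mathbb X$. Let $G(a,\cdot)$ be the flow map obtained by applying $\bar u$ for a time $t_0$ and then $u_a$. Since $u_y=\bar u$, Assumption 2(a) allows us to fix $t_0$ so that

$$G(a,y)=a\quad(a\in J_2),\qquad G(y,\mathbb X)\subset J.\tag{3}$$

The map $G$ is $\mathcal C^1$ near $J_2\times\mathbb X$. The matrix $\partial_xG(a,y)$ is invertible because it is the Jacobian of a flow.

For a given $F$, define the pseudometric

$$d(a,b)=\max\{|\psi(a)-\psi(b)|:\psi\in F,\ \|\psi\|_\infty\le1\}$$

and the two moduli

$$\omega(h)=\sup_{a\in J,\ b\in\mathbb X,\ \|a-b\|\le h}d(a,b),\qquad \omega_0(h)=\sup_{b\in\mathbb X,\ \|b-y\|\le h}d(y,b).$$

Assumption 2 is in force in the next two lemmas, and none of their constants depends on $F$.

**Lemma 1.** *There are $K\ge1$ and $h_1,\tau_1>0$ such that $\operatorname{def}_{\tau_1}(F)\le\varepsilon$ implies*

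$$\omega_0(h)\le\frac{\omega(Kh)}{4n}+\omega(Kh)^2+8\varepsilon,\qquad 0<h\le h_1 .$$

**Lemma 2.** *For every $K\ge1$ there are $h_2,\tau_2>0$ such that $\operatorname{def}_{\tau_2}(F)\le\varepsilon$ implies*

$$\omega(2Kh)\le n\,\omega_0(h)+4n\varepsilon,\qquad 0<h\le h_2 .$$

See Appendix A for the proofs.

**Proof of Theorem 1.** Take $K$ from Lemma 1 and use it in Lemma 2. Let $\mu$ be the largest norm of a point of $\mathbb X$ or $\mathbb U$. Set

$$\tau_0=\max\{\tau_1,\tau_2\},\qquad h_0=\min\{Kh_1,Kh_2,\rho\},\qquad \varepsilon_0=\min\Big\{\frac1{96n^2},\frac{h_0}{25n\mu}\Big\}.$$

Suppose that $\operatorname{def}_{\tau_0}(F)\le\varepsilon_0$. Applying both lemmas at the scale $h/K$ gives

$$\omega(2h)\le\tfrac14\omega(h)+n\,\omega(h)^2+12n\varepsilon_0,\qquad 0<h\le h_0.\tag{4}$$

If $\omega(h)\le24n\varepsilon_0$, then (4) yields

$$\omega(2h)\le18n\varepsilon_0+576n^3\varepsilon_0^2\le24n\varepsilon_0 .$$

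The unit ball of $F$ is equicontinuous because $F$ is finite-dimensional. Hence $\omega(2^{-k}h_0)\le24n\varepsilon_0$ for some $k$. Doubling the scale $k$ times gives $\omega(h_0)\le24n\varepsilon_0$.

On the other hand, the observable $x_1/\mu$ and the points $y$ and $y+h_0e_1$ give $\omega(h_0)\ge h_0/\mu\ge25n\varepsilon_0$. This is a contradiction. ∎

**Remark 2 (Why the dimension disappears).** The dictionary determines the starting scale $2^{-k}h_0$, which may be arbitrarily small. Magnifying this scale by one long input would accumulate an error that grows with $k$. The factor $1/4$ in (4) prevents this accumulation. There is no conflict with strong convergence of EDMD [4], which concerns each fixed observable. In Theorem 1, the badly predicted observable changes with $F$.

The next lemma passes from generators to flows. Write $\mathcal L_v\psi=\nabla\psi^\top(f+gv)$.

**Lemma 3.** *Let $\mathbb X$ be forward invariant under admissible inputs, and let $F\subset\mathcal C^1(\mathbb X)$ be finite-dimensional. Suppose that linear maps $\mathcal A_v:F\to F$, continuous in $v\in\mathbb U$, satisfy*

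$$\|\mathcal L_v\psi-\mathcal A_v\psi\|_\infty\le\delta\|\psi\|_\infty,\qquad\psi\in F,\ v\in\mathbb U.$$

*Then $\operatorname{def}_\tau(F)\le e^{\delta\tau}-1$.*

See Appendix B for the proof. The following result shows that multistability without an input need not create a gap.

**Proposition 1.** *Consider $\dot x=x-x^3$ on $\mathbb X=[-2,2]$, with no input. For all $\tau,\varepsilon>0$, there is a finite-dimensional $F\subset\mathcal C^1(\mathbb X)$ that contains $1$ and $x$ and satisfies $\operatorname{def}_\tau(F)\le\varepsilon$.*

See Appendix C for the proof. With an additive input, the same plant satisfies Assumption 2, as shown in Section 6.

### 3.2 From the Gap to the Residual

The residual $r_a$ can be reduced by giving some observables small weights. To account for this, define

$$s(\Psi)=\min_{\|w\|=1}\|w^\top\Psi\|_\infty .$$

For every probability measure on $\mathbb X$, the smallest eigenvalue of the Gram matrix of $\Psi$ is at most $s(\Psi)^2$.

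**Theorem 2.** *Under Assumption 2, there is $q>0$, depending only on $(f,g,\mathbb X,\mathbb U)$, with the following property. For every dictionary satisfying Assumption 1 and every bilinear model satisfying (2),*

$$\Gamma_a\ \ge\ \frac1\mu\max_{\mathbb X\times\mathbb U}\|r_a\|\ \ge\ q\,s(\Psi).\tag{5}$$

**Proof.** The first inequality follows from (2) and $\|\Psi(x)\|\le L_p\|x\|$. For the second, write $\bar r=\max_{\mathbb X\times\mathbb U}\|r_a\|$. We may assume $s=s(\Psi)>0$.

Let $F=\operatorname{span}\{1,\psi_1,\dots,\psi_N\}$, which contains the coordinate functions. Each $\psi\in F$ has a unique representation $\psi=\psi(0)+w^\top\Psi$, and

$$s\|w\|\le\|w^\top\Psi\|_\infty\le2\|\psi\|_\infty .$$

Define $\mathcal A_v\psi=w^\top(A\Psi+B_0v+\sum_iv_iB_i\Psi)\in F$. Then $\mathcal L_v\psi-\mathcal A_v\psi=w^\top r_a(\cdot,v)$, so Lemma 3 applies with $\delta=2\bar r/s$. Theorem 1 gives $e^{\delta\tau_0}-1>\varepsilon_0$. This proves (5) with $q=\ln(1+\varepsilon_0)/(2\mu\tau_0)$. ∎

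**Remark 3 (Orthonormal dictionaries).** If $\Psi$ is orthonormal for some probability measure on $\mathbb X$, then $s(\Psi)\ge1$. Under Assumption 2, its maximal residual is therefore at least $\mu q$, regardless of its size and of how the matrices were obtained.

## 4 Bounded Noise and the Square-Root Barrier

### 4.1 The Unified Error Bound

Let $(x_j,u^{(j)})\in\mathbb X\times\mathbb R^m$, $j=1,\dots,T$, be the sample points. Put

$$\zeta(z,u)=(z^\top,u^\top,u_1z^\top,\dots,u_mz^\top)^\top,$$

and let $W_0$ have columns $\zeta(\Psi(x_j),u^{(j)})$. As in [1], $W_0$ is assumed to have full row rank.

Noise $\bar d_j$ in the measured derivative produces the lifted noise $\Psi'(x_j)\bar d_j$. We consider two sets of noise matrices:

$$\mathcal D_\sigma=\big\{[\Psi'(x_1)\bar d_1\ \cdots\ \Psi'(x_T)\bar d_T]:\|\bar d_j\|\le\sigma\big\},\qquad \mathcal D=\{D:DD^\top\preceq\Delta\Delta^\top\}.$$

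The first describes physical noise of amplitude $\sigma$. The second is the energy bound used in [1]. The standard choice $\Delta=\sigma L_p\sqrt T\,I$ ensures $\mathcal D_\sigma\subset\mathcal D$.

A noise matrix $D$ changes the EDMD vector field by $r_d(z,u)=DW_0^\dagger\zeta(z,u)$. We call $c_d$ *valid* for a set of noise matrices if every $D$ in that set satisfies

$$\|r_d(z,u)\|\le c_d\big(\|z\|+\|u\|+\|z\|\|u\|\big),\qquad z\in\mathbb R^N,\ u\in\mathbb R^m.\tag{6}$$

By [1, Theorem 1], a valid constant for $\mathcal D$ is

$$c_d=\|\Delta\|_F\,\big\|(W_0W_0^\top)^{-1/2}\big\|_F.\tag{7}$$

The unified coefficients then take the form

$$c_i=c_{a,i}+\theta_ic_d,\qquad 1\le\theta_i\le1+\max_{\mathbb X}\|\Psi\|,\qquad i=1,2.\tag{8}$$

The factors $\theta_i$ absorb the product term in (6). Our results hold for any choice in this range.

The deviation bounds in [1, Propositions 1 and 2, Theorem 3] contain the constant

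$$C_{12}=\max\Big\{\frac{2c_1L_p}{\sqrt{\lambda_{\min}(\overline Q)}},\ \frac{2c_2}{\sqrt{\lambda_{\min}(R)}}\Big\},$$

where $\overline Q,R\succ0$ are the cost weights. Up to factors depending only on these weights, $C_{12}$ equals the *unified error level*

$$\Gamma=L_pc_1+c_2 .$$

Shrinking the whole dictionary reduces $\Gamma_a$ and enlarges $C$, so we normalize by $\|C\|_2$. This factor is one for the usual choice $C=[I\ \,0]$.

**Theorem 3.** *Let Assumption 2 hold, and let $q$ be the constant of Theorem 2. Consider any dictionary satisfying Assumption 1, any data set with $W_0$ of full row rank, and any coefficients satisfying (2) and (8).*

*(a) If $c_d$ is valid for $\mathcal D_\sigma$, then $\|C\|_2\,\Gamma\ge2\sqrt{q\sigma}$.*

*(b) If $c_d$ is valid for $\mathcal D$ and $\|\Delta\|_2\ge\sigma L_p\sqrt T$, then $\Gamma\ge2L_p\sqrt{q\sigma}$.*

**Proof.** Let the unit vector $w$ attain $s=s(\Psi)$, and put $\beta=W_0^\dagger\zeta(w,0)$. Full row rank gives $W_0\beta=\zeta(w,0)$, so $\sum_j\beta_j\Psi(x_j)=w$. Multiplying by $w^\top$ yields

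$$1\le s\|\beta\|_1\le s\sqrt T\,\|\beta\|.\tag{9}$$

In particular, $s>0$. Evaluating (6) at $(w,0)$ gives $c_d\ge\|D\beta\|$ for every permitted $D$. By (5) and (8), we also have

$$\Gamma\ge qs+L_pc_d.\tag{10}$$

For (a), choose $\bar d_j=\sigma\operatorname{sign}(\beta_j)e_1$. Since $C\Psi'=I$, we obtain $CD\beta=\sigma\|\beta\|_1e_1$. Hence (9) gives $c_d\ge\sigma/(s\|C\|_2)$. By (10) and the arithmetic–geometric mean inequality,

$$\|C\|_2\,\Gamma\ge2\sqrt{q\sigma L_p\|C\|_2}\ge2\sqrt{q\sigma}.$$

For (b), take a unit vector $v$ with $\|\Delta v\|=\|\Delta\|_2$, and set $D=\Delta v\beta^\top/\|\beta\|$. Then $DD^\top=\Delta vv^\top\Delta^\top\preceq\Delta\Delta^\top$. Thus

$$c_d\ge\|\Delta\|_2\|\beta\|\ge\sigma L_p/s,$$

and (10) gives $\Gamma\ge qs+\sigma L_p^2/s\ge2L_p\sqrt{q\sigma}$. ∎

**Remark 4 (What the barrier covers).** The dictionary and the sample points may be chosen with full knowledge of the plant and of $\sigma$. Their numbers are unrestricted. The theorem applies to the smallest constant for which (6) is true, so sharpening the formula (7) cannot improve the order.

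### 4.2 From the Error Bound to the Certified Deviation

The bounds of [1] multiply $C_{12}$ by the gradient of a lifted value function. We next show that, for the robust controller, a small gradient cannot offset Theorem 3.

Write the identified model as $\hat Az+\hat B(z)u$. The robust value function of [1] solves

$$0=\min_u\max_{\|r\|\le c_1\|z\|+c_2\|u\|}\Big\{(\nabla V_{ro}^*)^\top\big(\hat Az+\hat B(z)u+r\big)+\tfrac12z^\top C^\top\overline QCz+\tfrac12u^\top Ru\Big\}.\tag{11}$$

The bound stated in [1, Theorem 3] for the integrated squared controller deviation is

$$\mathcal B=2C_{12}\Big(V^*(x_0)\int_0^\infty\|\nabla V_{ro}^*(\Psi(x^*(t)))\|^2\,dt\Big)^{1/2}.$$

Here $x^*$ and $V^*(x_0)$ are the true optimal trajectory and cost from $x_0$.

**Corollary 1.** *Assume the hypotheses of Theorem 3(b). Suppose that the true residual of the identified model obeys the unified bound, that $V_{ro}^*$ solves (11) classically near $\Psi(\mathbb X)$, and that $x^*$ stays in $\mathbb X$. Then*

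$$\mathcal B\ge b\sqrt\sigma\,\Big(V^*(x_0)\int_0^\infty\|x^*(t)\|^2dt\Big)^{1/2},$$

*where $b>0$ depends only on $(f,g,\mathbb X,\mathbb U,\overline Q,R)$.*

**Proof.** At $z=\Psi(x)$, put $p=\Psi'(x)^\top\nabla V_{ro}^*(z)$. The true residual is feasible in the maximum in (11). Substituting it and minimizing over $u$ gives

$$0\ge p^\top f(x)-\tfrac12p^\top g(x)R^{-1}g(x)^\top p+\tfrac12x^\top\overline Qx .$$

On $\mathbb X$, the matrix $g$ is bounded and $\|f(x)\|$ is at most a constant times $\|x\|$. Hence $\|x\|^2\le b_1(\|p\|\|x\|+\|p\|^2)$, which implies $\|p\|\ge b_2\|x\|$. The constants $b_1,b_2>0$ do not depend on the dictionary.

Therefore $\|\nabla V_{ro}^*(\Psi(x))\|\ge b_2\|x\|/L_p$. By Theorem 3(b), $C_{12}/L_p$ is at least a constant times $\sqrt\sigma$. Substitution into $\mathcal B$ completes the proof. ∎

## 5 Attaining and Avoiding the Barrier

The following construction does not need Assumption 2.

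**Theorem 4.** *For every plant (1), there are a fixed data set, a constant $\bar K$, and dictionaries $\Psi_\eta$, $0<\eta\le1$, with the following properties. Each dictionary satisfies Assumption 1 with $N\le n(m+2)$, $C=[I\ \,0]$ and a common $L_p$, and each gives a full-row-rank $W_0$. Let $r_a$ be the residual of noise-free EDMD, let $0<\sigma\le1$, and let $\Delta=\sigma L_p\sqrt T\,I$.*

*(a) For $\eta=\sqrt\sigma$, the constants in (2) can be chosen so that (7) and (8) give $\Gamma\le\bar K\sqrt\sigma$.*

*(b) For $\eta=\sigma$, every $D\in\mathcal D$ satisfies*

$$\|r_a(x,u)\|+\|r_d(\Psi_\eta(x),u)\|\le\bar K\sigma\big(\|\Psi_\eta(x)\|+\|u\|\big),\qquad x\in\mathbb X,\ u\in\mathbb R^m .$$

**Proof.** Consider the span, on $\mathbb X$, of the components of $x$, $f(x)$ and $g(x)-g(0)$. Extend the coordinate functions to a basis $\Psi_1=(x,\varphi(x))$ of this span, and put

$$\Psi_\eta=(x,\eta\varphi(x))=S_\eta\Psi_1,\qquad S_\eta=\operatorname{diag}(I,\eta I).$$

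A Lipschitz constant of $\Psi_1$ serves for all $\eta\le1$. The components of $\zeta(\Psi_1(x),u)$ are linearly independent functions. Thus some finite data set makes the corresponding matrix $\overline W$ of full row rank. Fix this data set. The constants below are independent of $\eta$ and $\sigma$.

For $\Psi_\eta$, the regressor is multiplied by a diagonal matrix $\hat S_\eta$ with entries in $\{1,\eta\}$. Hence $W_0=\hat S_\eta\overline W$ and $W_0^\dagger=\overline W^\dagger\hat S_\eta^{-1}$, so

$$W_0^\dagger\zeta(\Psi_\eta(x),u)=\overline W^\dagger\zeta(\Psi_1(x),u).\tag{12}$$

It follows that the noise-free residual for $\Psi_\eta$ is $S_\eta$ times that for $\Psi_1$. The first $n$ components of the latter vanish, because $f+gu$ is a linear function of the regressor. Its other components are bounded by a constant times $\|x\|+\|u\|$. Since $\|x\|\le\|\Psi_\eta(x)\|$, inequality (2) holds with $c_{a,1}=c_{a,2}=K_1\eta$.

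Next, $\|(W_0W_0^\top)^{-1/2}\|_F=\|W_0^\dagger\|_F\le\|\overline W^\dagger\|_F/\eta$. Thus (7) gives $c_d\le K_2\sigma/\eta$, and

$$\Gamma\le K_3(\eta+\sigma/\eta).$$

Taking $\eta=\sqrt\sigma$ proves (a).

Finally, $\|D\|_2\le\|\Delta\|_2$ for $D\in\mathcal D$. By (12),

$$\|r_d(\Psi_\eta(x),u)\|\le\|\Delta\|_2\,\|\overline W^\dagger\zeta(\Psi_1(x),u)\|\le K_4\sigma(\|x\|+\|u\|).$$

Taking $\eta=\sigma$ proves (b). ∎

**Remark 5 (Where the square root is lost).** Under Assumption 2, Theorems 3 and 4(a) show that the best normalized unified error level has exact order $\sqrt\sigma$. Part (b) locates the loss in requiring (6) at lifted points that correspond to no plant state. It bears on the question in [1, Section 4] about less conservative noise descriptions. Theorem 2 still forces the dictionary in (b) to be nearly singular. Theorem 4 concerns the error coefficients only and does not bound the gradients of the lifted value functions.

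## 6 Illustrative Examples

We verify Assumption 2 analytically for three plants.

**Example 1 (Scalar bistable plant).** Consider $\dot x=x-x^3+u$ with $\mathbb X=\mathbb U=[-2,2]$. The vector field points inward at both endpoints. Under $\bar u=1$, the unique equilibrium $y\approx1.32$ attracts $\mathbb X$ uniformly, and its linearization is controllable.

Apply $u=-1$ until the state moves from $y$ to $0$. Wait there for a time $t$ with $u=0$, and return to $y$ with $u=2$. The derivative of this loop is a fixed positive number times $e^t$, so Assumption 2(c) holds.

**Example 2 (Duffing oscillator).** For $\gamma>0$ and $\alpha\in\mathbb R$, consider

$$\dot x_1=x_2,\qquad \dot x_2=-\gamma x_2-\alpha x_1-x_1^3+u .$$

Choose $\bar u$ so large that $\alpha y_1+y_1^3=\bar u$ has a single real root and $\alpha+3y_1^2>\gamma^2/4$. The mechanical energy and LaSalle's principle show that $y=(y_1,0)$ is globally asymptotically stable under $\bar u$. It is a focus with controllable linearization. This gives (a), (b) and irreducibility.

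Every smooth curve $x_1(t)$ that equals $y_1$ near both ends is produced by an input that returns $y$ to itself. Its variational equation is

$$\ddot\xi+\gamma\dot\xi+(\alpha+3x_1(t)^2)\xi=0.$$

The substitution $\xi=e^{-\gamma t/2}\nu$ gives an undamped oscillator with squared frequency $\alpha+3x_1^2-\gamma^2/4$.

First let $x_1$ be piecewise constant, so that this frequency equals $\Omega$ for a quarter period and then $2\Omega$ for a quarter period. The transition matrix for $(\nu,\dot\nu)$ is

$$\begin{bmatrix}0&1/(2\Omega)\\-2\Omega&0\end{bmatrix}\begin{bmatrix}0&1/\Omega\\-\Omega&0\end{bmatrix}=\begin{bmatrix}-1/2&0\\0&-2\end{bmatrix}.$$

The damped transition matrix therefore has spectral radius $2e^{-3\pi\gamma/(8\Omega)}$, which exceeds one for large $\Omega$. Transition matrices depend continuously on their coefficients in $L^1$. Hence some smooth curve with the required end values also has spectral radius greater than one. Repeating this loop makes $\mathcal M$ unbounded.

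Choose an interval $\mathbb U$ whose interior contains $\bar u$ and the input values of this loop. The coercive function

$$E=\tfrac12\big(x_2+\tfrac\gamma2x_1\big)^2+\big(\tfrac{\gamma^2}8+\tfrac\alpha2\big)x_1^2+\tfrac14x_1^4$$

satisfies

$$\dot E=-\tfrac\gamma2\big(x_2^2+\alpha x_1^2+x_1^4\big)+\big(x_2+\tfrac\gamma2x_1\big)u .$$

This is negative outside a bounded set, uniformly in $u\in\mathbb U$. Thus Assumption 2 holds on every sufficiently large sublevel set of $E$. The example includes $\alpha>0$, for which the unforced origin is globally asymptotically stable.

**Example 3 (Lorenz system).** Consider $\dot x=f(x)+u$ with

$$f(x)=\big(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83x_3\big)^\top .$$

Take $y=(0,0,38)$, $\bar u=(0,0,304/3)$ and $\xi=x-y$. Then

$$\tfrac12\tfrac{d}{dt}\|\xi\|^2=-10\xi_1^2-\xi_2^2-\tfrac83\xi_3^2+\xi^\top(u-\bar u).$$

This gives (a), as well as invariance of all sufficiently large balls about $y$ for any compact $\mathbb U$. Full actuation gives (b).

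A subspace invariant under all $f'(x)$ is invariant under their differences, and hence under $e_2e_1^\top$, $e_3e_1^\top$ and $e_3e_2^\top-e_2e_3^\top$. The only nonzero proper subspace with this property is $\operatorname{span}\{e_2,e_3\}$, which $f'(0)$ does not preserve. Thus the four matrices $e^{tf'(x)}$, $x\in\{0,e_1,e_2,e_3\}$, form an irreducible family for small $t>0$. Moreover, $e^{tf'(0)}$ has spectral radius greater than one.

Each of these matrices is approximated by the Jacobian of a loop that moves quickly from $y$ to $x$, waits for time $t$, and returns quickly. Both properties persist under small perturbations; for irreducibility this follows from compactness of the Grassmannians. Fix four sufficiently accurate loops, choose a ball $\mathbb U$ containing their input values and $\bar u$ in its interior, and then choose $\mathbb X$. Assumption 2 holds on every sufficiently large ball about $y$.

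## 7 Conclusions

For plants satisfying Assumption 2, no finite dictionary containing the state is approximately Koopman invariant beyond a fixed tolerance in the uniform norm. The normalized unified error of [1] consequently has optimal order $\sqrt\sigma$. Larger dictionaries, more data and a sharper constant in (6) do not change this order, whereas restricting the noise bound to plant states does.

The lower bounds concern model errors and certified deviations. They do not bound the actual loss of a controller from below. The constants $\varepsilon_0$ and $q$ have not been optimized and may be small. The argument does not cover incrementally stable plants, or plants with $g(0)=0$ such as the numerical example of [1]. Those cases and an $L^2$ version of Theorem 1 remain open.

## References

[1] Y. Lin, B. Wu, N. Bai, Y. Ren, Z. Li and Z. Duan. Optimality robustness in Koopman-based control. arXiv:2604.05633, 2026.

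[2] A. Bisoffi, C. De Persis and P. Tesi. Data-driven control via Petersen's lemma. *Automatica*, 145, 2022.

[3] D. Goswami and D. A. Paley. Bilinearization, reachability, and optimal control of control-affine nonlinear systems: A Koopman spectral approach. *IEEE Transactions on Automatic Control*, 67, 2022.

[4] M. Korda and I. Mezić. On convergence of extended dynamic mode decomposition to the Koopman operator. *Journal of Nonlinear Science*, 28, 2018.

[5] R. Strässer, M. Schaller, J. Berberich, K. Worthmann and F. Allgöwer. Kernel-based error bounds of bilinear Koopman surrogate models for nonlinear data-driven control. *IEEE Control Systems Letters*, 2025.

[6] Z. Liu, N. Ozay and E. D. Sontag. Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. *Automatica*, 2025.

[7] N. Katayama and Y. Susuki. On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems. arXiv:2611.20438, 2026.

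[8] J. Heeg and K. Worthmann. Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290, 2026.

[9] M. Haseli, J. Cortés and J. W. Burdick. Control forward-backward consistency: Quantifying the accuracy of Koopman control family models. arXiv:2603.27548, 2026.

[10] P. R. Halmos. Quasitriangular operators. *Acta Scientiarum Mathematicarum (Szeged)*, 29, 1968.

[11] A. M. Gleason. Groups without small subgroups. *Annals of Mathematics*, 56, 1952.

[12] I. D. Berg. On approximation of normal operators by weighted shifts. *Michigan Mathematical Journal*, 21, 1975.

## Appendix A: Proofs of Lemmas 1 and 2

Let $\phi\in\mathcal C^0(\mathbb X)$ satisfy $\operatorname{dist}(\phi,F)\le\kappa$. A best approximant in $F$ has norm at most $\|\phi\|_\infty+\kappa$. Since $d\le2$,

$$|\phi(a)-\phi(b)|\le(\|\phi\|_\infty+\kappa)\,d(a,b)+2\kappa\le\|\phi\|_\infty\,d(a,b)+4\kappa.\tag{13}$$

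**Proof of Lemma 1.** Choose $K_0\ge1$ with the following properties.

- The map $G$ is $K_0$-Lipschitz in $a$ on $J_2\times\mathbb X$, and $K_0$-Lipschitz in $x$ on $J_2\times J_2$.
- Every $b$ sufficiently near $y$ equals $G(y,\hat b)$ for some $\hat b$ with $\|\hat b-y\|\le K_0\|b-y\|$.

The second property follows from the inverse function theorem. Set $K=4nK_0^3$ and $\tau_1=t_0+1$. Take $h_1\le\rho/K$ small enough that the second property holds for $\|b-y\|\le h_1$.

Fix $b$ with $\|b-y\|\le h\le h_1$, and fix $\psi\in F$ with $\|\psi\|_\infty\le1$. Define

$$a_0=y,\qquad a_{j+1}=G(a_j,\hat b),\qquad 0\le j<4n .$$

By (3),

$$\|a_{j+1}-a_j\|=\|G(a_j,\hat b)-G(a_j,y)\|\le K_0^2h.$$

Inductively, $\|a_j-y\|\le4nK_0^2h\le\rho$, so all these points are well defined.

Consider the functions

$$\phi_j=\psi\circ G(a_j,\cdot)-\psi\circ G(y,\cdot).$$

They satisfy $\operatorname{dist}(\phi_j,F)\le2\varepsilon$. For every $x\in\mathbb X$, we have $G(y,x)\in J$ and $\|G(a_j,x)-G(y,x)\|\le Kh$. Hence $\|\phi_j\|_\infty\le\omega(Kh)$. Also $d(y,\hat b)\le\omega(Kh)$.

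Applying (13) to $\phi_j$ at $\hat b$ and $y$ gives

$$\big|[\psi(a_{j+1})-\psi(a_j)]-[\psi(b)-\psi(y)]\big|\le\omega(Kh)^2+8\varepsilon .$$

Average over $j=0,\dots,4n-1$. The first bracket telescopes, and $|\psi(a_{4n})-\psi(y)|\le\omega(Kh)$. Therefore

$$|\psi(b)-\psi(y)|\le\frac{\omega(Kh)}{4n}+\omega(Kh)^2+8\varepsilon .$$

Taking suprema over $\psi$ and $b$ proves the lemma. ∎

**Proof of Lemma 2.** Since $\mathcal M$ is unbounded, there are $M_k\in\mathcal M$ and unit vectors $\xi_k$ with $\lambda_k=\|M_k\xi_k\|\to\infty$. Passing to a subsequence, $M_k\xi_k/\lambda_k$ converges to a unit vector $v$.

The span of $\mathcal Mv$ is nonzero and invariant, so it equals $\mathbb R^n$. Choose $N_1,\dots,N_n\in\mathcal M$ such that the vectors $N_iv$ form a basis. The smallest singular value of

$$Y_k=[N_1M_k\xi_k\ \cdots\ N_nM_k\xi_k]$$

then tends to infinity. The inverses of $\partial_xG(a,y)$ are bounded on $J$. We can therefore fix $k$ so that

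$$P_a=\partial_xG(a,y)\,Y_k\quad\text{satisfies}\quad\|P_a^{-1}\|_2\le\frac1{4K},\qquad a\in J .$$

Write $\xi=\xi_k$, and let $\Phi_i$ be the flow map of a control loop with Jacobian $N_iM_k$. Let $\tau_2$ be the longest duration of these $n$ loops plus $t_0+1$.

For $a\in J$ and small $t\in\mathbb R^n$, define

$$a_0=a,\qquad a_i=G\big(a_{i-1},\Phi_i(y+t_i\xi)\big),\qquad H(a,t)=a_n .$$

By (3), $\partial_aG(a,y)=I$. Hence $H(a,0)=a$ and $\partial_tH(a,0)=P_a$. By compactness, there is $h_2\in(0,\rho]$ such that, for all $a\in J$ and $\|t\|\le h_2$, every $a_i$ lies in $J_2$ and

$$\|\partial_tH(a,t)-P_a\|_2\le2K.$$

Let $h\le h_2$, $a\in J$ and $\|b-a\|\le2Kh$. On the ball $\|t\|\le h$, the map

$$t\mapsto t-P_a^{-1}\big(H(a,t)-b\big)$$

has Lipschitz constant at most $1/2$ and sends $0$ to a point of norm at most $h/2$. It therefore has a fixed point in this ball, and there $H(a,t)=b$.

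For this $t$, the flow map $G(a_{i-1},\Phi_i(\cdot))$ sends $y$ to $a_{i-1}$ and $y+t_i\xi$ to $a_i$. It comes from an admissible input of duration at most $\tau_2$. Compose it with any $\psi$ in the unit ball of $F$ and apply (13). This gives

$$d(a_{i-1},a_i)\le d(y,y+t_i\xi)+4\varepsilon\le\omega_0(h)+4\varepsilon .$$

Summing over $i$ yields $d(a,b)\le n\omega_0(h)+4n\varepsilon$. ∎

## Appendix B: Proof of Lemma 3

Fix an admissible input on $[0,t_1]$ with $t_1\le\tau$, and fix $\psi\in F$. Solve the linear equation

$$\partial_t\phi_t=-\mathcal A_{u(t)}\phi_t,\qquad\phi_{t_1}=\psi,$$

in $F$. A trajectory starting at any $x\in\mathbb X$ at time $t$ remains in $\mathbb X$, and along it

$$\psi(x(t_1))-\phi_t(x)=\int_t^{t_1}\big[(\mathcal L_{u(\vartheta)}-\mathcal A_{u(\vartheta)})\phi_\vartheta\big](x(\vartheta))\,d\vartheta.\tag{14}$$

Thus $\|\phi_t\|_\infty\le\|\psi\|_\infty+\delta\int_t^{t_1}\|\phi_\vartheta\|_\infty\,d\vartheta$. Gronwall's inequality gives $\|\phi_t\|_\infty\le e^{\delta(t_1-t)}\|\psi\|_\infty$. Substituting this into (14) at $t=0$ yields

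$$\|\psi\circ\Phi_u-\phi_0\|_\infty\le(e^{\delta\tau}-1)\|\psi\|_\infty .\qquad∎$$

## Appendix C: Proof of Proposition 1

Removing the equilibria $0,\pm1$ from $[-2,2]$ leaves two complete orbits and two half-orbits. Parametrize each by time $t$, so that the generator $\mathcal L_0$ becomes $d/dt$. Along each orbit, $f=x-x^3$ decays exponentially at every infinite end.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-3/4,3/4]$. Given $P>0$ and an integer $k\ge3$, take the following functions, each extended by zero off its orbit.

- On each complete orbit, take $\chi(t/P)p(t)$, where $p$ is a $P$-periodic trigonometric polynomial of degree at most $k$. Its maximum norm equals that of $p$. Define $\mathcal A[\chi(t/P)p]=\chi(t/P)\dot p$.
- On each half-orbit, parametrized by $t\ge0$, take the span of $e^{-jt}$ for $3\le j\le k$, and let $\mathcal A=d/dt$. These functions are $\mathcal C^1$ in $x$ at $\pm1$, because $|f|$ is of order $e^{-2t}$ there.

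Let $F_0$ be the direct sum of these four spaces. Since the orbits are disjoint,

$$\|\mathcal L_0\phi-\mathcal A\phi\|_\infty\le P^{-1}\max|\chi'|\,\|\phi\|_\infty,\qquad\phi\in F_0 .$$

We next approximate $f$ from $F_0$. On a complete orbit, $\chi(t/P)\sum_{j\in\mathbb Z}f(x(t+jP))$ converges uniformly to $f(x(t))$ as $P\to\infty$. The periodic sum is a uniform limit of trigonometric polynomials. On a half-orbit, the Stone–Weierstrass theorem shows that the functions $e^{-jt}$, $j\ge3$, span a dense subspace of the continuous functions vanishing at infinity. Thus, by taking first $P$ and then $k$ large, we find $\tilde f\in F_0$ with $\|f-\tilde f\|_\infty$ arbitrarily small.

Put $F=\operatorname{span}\{1,x\}\oplus F_0$. For $\psi=a+bx+\phi$ with $\phi\in F_0$, evaluation at the equilibria gives $|a|,|b|\le\|\psi\|_\infty$. Hence $\|\phi\|_\infty\le4\|\psi\|_\infty$. Define $\mathcal A\psi=b\tilde f+\mathcal A\phi$. Then

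$$\|\mathcal L_0\psi-\mathcal A\psi\|_\infty\le\big(\|f-\tilde f\|_\infty+4P^{-1}\max|\chi'|\big)\|\psi\|_\infty .$$

The factor on the right can be made arbitrarily small. Lemma 3 with $\mathbb U=\{0\}$ completes the proof. ∎
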